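\documentclass[11pt,letterpaper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\LOCAL}{\ensuremath{\mathsf{LOCAL}}}
\newcommand{\CONGEST}{\ensuremath{\mathsf{CONGEST}}}
\newcommand{\F}{\mathbb{F}}

\title{Simpler and Faster Distributed $(\Delta+1)$-Coloring\\
in Graphs of Bounded Neighborhood Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph has neighborhood independence at most $\theta$ if no node has more than $\theta$ pairwise non-adjacent neighbors. Fuchs and Kuhn showed that such a graph, with $n$ nodes and maximum degree $\Delta$, can be $(\Delta+1)$-colored deterministically in the \LOCAL{} model in $f(\theta,\Delta)+O(\log^* n)$ rounds, where $f$ is quasipolylogarithmic in $\Delta$ for constant $\theta$ and is always $O(\theta^2\Delta^{1/4}\log^7\Delta)$.

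We give a short proof of their theorem for all $\theta$ and $\Delta$. It yields the stronger bound
\[
  \min\big\{(\log\Delta)^{O(1+\log\theta)},\ O(\theta^2\Delta^{1/4})\big\}+O(\log^* n),
\]
whose dependence on $\Delta$ is polylogarithmic when $\theta$ is constant. The idea is to hash the colors onto a square grid at every level of the recursion, so that a list covers most of the grid. Choosing a row and choosing a column are then two instances of the same problem, in which all nodes and all colors have the same allowed defect. This makes list defective colorings unnecessary. The only distributed algorithms that we use without proof are Linial's $O(\Delta^2)$-coloring algorithm and Kuhn's defective version of it.
\end{abstract}

\section{Introduction and Related Work}\label{sec:intro}

In the \LOCAL{} model~\cite{Lin92}, the nodes of an $n$-node graph $G$ are processors with distinct $O(\log n)$-bit identifiers. They work in synchronous rounds, and in each round every node may send a message to each neighbor. Neither the message size nor the local computation is restricted. In the $(\Delta+1)$-coloring problem, where $\Delta$ is the maximum degree of $G$, each node must output one of $\Delta+1$ colors so that adjacent nodes output different colors.

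Linial~\cite{Lin92} proved that this takes $\Omega(\log^* n)$ rounds already on cycles. As a function of $n$, the problem can be solved deterministically in $\tilde O(\log^{5/3}n)$ rounds~\cite{GG24}. We study deterministic bounds of the form $f(\Delta)+O(\log^* n)$. For general graphs, a sequence of papers~\cite{Bar16,FHK16,BEG18,MT20,FK26b} has brought $f(\Delta)$ down to $O(\sqrt\Delta)$.

Much better bounds hold if $G$ has small \emph{neighborhood independence} $\theta$, which is the largest size of an independent set contained in the neighborhood of a node. For example, the line graph of a hypergraph of rank $r$ has $\theta\le r$. Barenboim and Elkin~\cite{BE11} showed how to exploit this parameter, and Kuhn~\cite{Kuh20} obtained $f(\Delta)=2^{O(\sqrt{\log\Delta})}$ for constant $\theta$. For $(2\Delta-1)$-edge coloring of graphs, the dependence on $\Delta$ was reduced to $(\log\Delta)^{O(\log\log\Delta)}$ in~\cite{BKO20} and to $O(\log^{12}\Delta)$ in~\cite{BBKO22}. For arbitrary $\theta$, Fuchs and Kuhn proved the following theorem, which sharpens their earlier result in~\cite{FK24}. As in their paper, $\log x$ stands for $\max\{1,\log_2x\}$, also inside iterated logarithms. We assume that the nodes know $\Delta$ and $\theta$.

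\begin{theorem}[Fuchs and Kuhn~\cite{FK25}]\label{thm:FK}
Every $n$-node graph of maximum degree $\Delta$ and neighborhood independence $\theta$ can be $(\Delta+1)$-colored by a deterministic \LOCAL{} algorithm in
\[
 \min\Big\{(\theta\log\Delta)^{O\left(\frac{\log\log\Delta}{\max\{1,\log\log\log\Delta-\log\log\theta\}}\right)},\
 O(\theta^2\Delta^{1/4}\log^7\Delta)\Big\}+O(\log^* n)
\]
rounds.
\end{theorem}

We give a simpler proof of Theorem~\ref{thm:FK}, which also strengthens both terms of the minimum.

\begin{theorem}\label{thm:main}
Every $n$-node graph of maximum degree $\Delta$ and neighborhood independence $\theta$ can be $(\Delta+1)$-colored by a deterministic \LOCAL{} algorithm in
\[
  \min\big\{(\log\Delta)^{O(\log\theta)},\ O(\theta^2\Delta^{1/4})\big\}+O(\log^* n)
\]
rounds.
\end{theorem}

Fuchs and Kuhn~\cite{FK25} asked whether a polylogarithmic dependence on $\Delta$ is possible when $\theta$ is constant or polylogarithmic in $\Delta$. Theorem~\ref{thm:main} gives a positive answer for constant $\theta$. The constant in our exponent is large, so we do not improve on~\cite{BBKO22} for edge coloring of graphs.

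\paragraph{Comparison with the earlier proof.}
The proof in~\cite{FK25} alternates between list defective and list arbdefective coloring problems, in which the allowed defect depends on both the node and the color. Three reductions connect these problems. The hardest one sorts the defects into $\log\Delta$ scales and makes $O(\log^3\Delta)$ recursive calls. This leads to an unbalanced recurrence, which has to be optimized, and whose base case rests on the oriented list defective coloring algorithm of~\cite{FK23}. The later \CONGEST{} version in~\cite{FK26a} replaces the base case and keeps the three reductions.

Our proof has one recursive problem, with a single defect value, and one reduction. Up to an additive $\log^*\Delta$, the recurrence is $T(p)\le O(\theta^2)\,T(\sqrt p)$, and its base case takes no communication. The same reduction also produces the final proper coloring. The bound $O(\theta^2\Delta^{1/4})$ needs one more lemma, which we prove in full.

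\paragraph{Origin of the ideas.}
Besides~\cite{FK25}, the closest work is the recent $O(\sqrt\Delta+\log^*n)$-round algorithm of Fuchs and Kuhn for general graphs~\cite{FK26b}. It tries a short sequence of hash functions in order to shrink the color space along with the degree. Our Lemma~\ref{lem:hash} is a variant of their hash family, and the argument in Lemma~\ref{lem:progress} is theirs. Our contribution is the observation that hashing onto a grid, inside the recursion, keeps all defects equal.

Coloring low-degree parts one after another is due to Barenboim~\cite{Bar16}, and the degree-halving scheme to Fraigniaud, Heinrich, and Kosowski~\cite{FHK16}. Choosing first a block of colors and then a color in the block is Kuhn's color space reduction~\cite{Kuh20}. Making both choices recursively follows~\cite{BKO20,FK24,FK25}, and a recurrence of the same shape as ours appears for hypergraph matchings in~\cite{FGK17}. Lemma~\ref{lem:direct} combines the polynomial techniques of~\cite{Bar16,BEG18,Mau21}.

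\subsection{Organization of the paper}
Section~\ref{sec:overview} introduces the tools and the recursive problem, and states the reduction. Section~\ref{sec:algorithm} proves the reduction. In Section~\ref{sec:analysis}, we solve the recurrence and derive Theorems~\ref{thm:main} and~\ref{thm:FK}.

\section{Technical Overview}\label{sec:overview}

We write $[p]=\{1,\dots,p\}$ and take $\theta$, $\Delta$, and $\log^*\Delta$ to be at least $1$. The algorithm starts by computing a proper $O(\Delta^2)$-coloring of $G$ in $O(\log^*n)$ rounds~\cite{Lin92}, and every node tells its neighbors its \emph{initial color}. This is the only step whose running time depends on $n$. The numerical parameters of every subroutine are known to all nodes that take part in it.

\subsection{Defective Colorings}

Let $d\ge0$ be a real number. A coloring is \emph{$d$-defective} if every color class induces a graph of maximum degree at most $d$. A \emph{$d$-arbdefective} coloring (cf.~\cite{BE10}) comes with an orientation of the monochromatic edges in which all outdegrees are at most $d$. For a partial coloring, these terms refer to the graph induced by the colored nodes. If $d<1$, both mean that the coloring is proper. We use the following standard algorithm.

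\begin{lemma}[\cite{Lin92,Kuh09}]\label{lem:defective}
There is an absolute constant $K$ such that the following holds. Let $H$ be a subgraph of $G$ of maximum degree at most $D$, and let $s\ge1$. Given the initial coloring, a $(D/s)$-defective coloring of $H$ with at most $Ks^2$ colors can be computed deterministically in $O(\log^*\Delta)$ rounds.
\end{lemma}

Neighborhood independence enters the proof only through the next observation, which goes back to~\cite{BE11}.

\begin{lemma}\label{lem:theta}
Every $d$-arbdefective coloring of an induced subgraph of $G$ is $2\theta d$-defective.
\end{lemma}
\begin{proof}
Let $F$ be the graph induced by a color class. Every subgraph of $F$ has average degree at most $2d$, so $F$ can be partitioned greedily into $\lfloor2d\rfloor+1$ independent sets. These sets are also independent in $G$. A node of $F$ therefore has no neighbor in its own set and at most $\theta$ neighbors in each of the other $\lfloor 2d\rfloor$ sets.
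\end{proof}

\subsection{The Recursive Subproblem}

Fix the constant $c:=\max\{205,K^2\}$. (Outside Lemma~\ref{lem:direct}, we only use that $c\ge5$.)

\begin{definition}[Dense instance]
A \emph{dense instance} with $p$ colors and degree bound $D>0$ consists of an induced subgraph $H$ of $G$ of maximum degree at most $D$ and, for each node $v$ of $H$, a list $L_v\subseteq[p]$ with $|L_v|\ge p/2$. A \emph{solution} is a $(cD/p)$-arbdefective coloring of $H$ from these lists.
\end{definition}

For fixed $\Delta$ and $\theta$ and for real $x\ge1$, let $T(x)$ be the deterministic round complexity of solving dense instances with at most $x$ colors. If $p\le c$, any choice of colors from the lists is a solution, and the edges can be oriented by comparing initial colors. Hence $T(x)=0$ for $x\le c$. To absorb the cost of Lemma~\ref{lem:defective}, we put
\[
  T^*(x):=T(x)+\log^*\Delta .
\]

Given a partial coloring of a graph $H$ with lists $L_v$ and a threshold $\tau\ge0$, we call a color \emph{$\tau$-available} for $v$ if it belongs to $L_v$ and at most $\tau$ neighbors of $v$ in $H$ have it. In a dense instance, at most $p/4$ colors can each appear on more than $4D/p$ neighbors of $v$. Thus, under any partial coloring of a dense instance,
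\begin{equation}\label{eq:available}
  \text{every node has at least $p/4$ colors that are $(4D/p)$-available.}
\end{equation}

\subsection{Color Space Reduction by Hashing}

We would like to arrange the colors in a square grid and let each node choose first a row and then a column. For a fixed arrangement, the available colors of a node may be spread very unevenly over the rows. This is why the defects in~\cite{FK25} depend on the node and the color. The difficulty disappears if the available colors cover three quarters of the grid. In that case, at least half of the rows are at least half full, and both choices are dense instances. We reach this situation by allowing several colors to share a cell and by trying a few arrangements.

\begin{lemma}\label{lem:hash}
Let $1\le k\le C$ be integers, $m:=\lceil\sqrt k/6\rceil$, and $t:=\lceil4\log(eC/k)\rceil$. There are maps $h_1,\dots,h_t\colon[C]\to[m]\times[m]$ such that every set $L\subseteq[C]$ with $|L|\ge k$ satisfies $|h_i(L)|\ge\frac34m^2$ for some $i\in[t]$.
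\end{lemma}
\begin{proof}
This is trivial if $m=1$. Otherwise $\sqrt k>6$, and so $m\le\sqrt k/3$. Choose all values $h_i(x)$ independently and uniformly at random, and fix a set $L$ of size exactly $k$. If $h_i$ fails for $L$, it maps $L$ into a set of fewer than $\frac34m^2$ cells. There are at most $2^{m^2}\le2^{k/9}$ such sets, so this has probability at most $2^{k/9}(3/4)^k<2^{-k/4}$. All $t$ maps therefore fail for $L$ with probability less than $2^{-kt/4}$. A union bound over the $\binom Ck\le(eC/k)^k\le2^{kt/4}$ choices of $L$ finishes the proof.
\end{proof}

All nodes use the lexicographically first such family. They can find it by exhaustive search, without communication.

\subsection{Partial List Coloring With Small Neighborhood Independence}

We can now state our reduction. It accepts arbitrary lists, and it colors every node that does not run short of available colors.

\begin{theorem}\label{thm:partial}
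Let $H$ be an induced subgraph of $G$ of maximum degree at most $D$, where $D>0$, with lists $L_v\subseteq[C]$. Let $k\in[C]$ and $\tau\ge0$. In
\[
  O\big(\theta^2\log(C/k)\big)\cdot T^*(\sqrt k)
\]
rounds, one can deterministically compute a partial coloring of $H$ from the lists that is $\big(\tau+\frac D{4k}\big)$-arbdefective and in which every uncolored node has fewer than $k$ colors that are $\tau$-available.
\end{theorem}

We apply the theorem in two ways. With $\tau=4D/p$ and $k=\lceil p/4\rceil$, it solves a dense instance and so closes the recursion. With $\tau=0$ and $D=2k$, it extends a proper partial coloring and halves the degree bound of the uncolored graph.

\section{Partial List Coloring Algorithm}\label{sec:algorithm}

This section proves Theorem~\ref{thm:partial}. Take $m$, $t$, and $h_1,\dots,h_t$ from Lemma~\ref{lem:hash}, and note that $\sqrt k/6\le m\le\sqrt k$. We write $A_v$ for the set of colors that are currently $\tau$-available for $v$, and we set
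\[
  D_1:=\frac{D}{288c^2\theta}
  \qquad\text{and}\qquad
  D_2:=2\theta\cdot\frac{cD_1}{m}.
\]

\subparagraph{Algorithm Description.}
Use Lemma~\ref{lem:defective} to partition the nodes of $H$ into $Q=O(\theta^2)$ classes $V_1,\dots,V_Q$, each of which induces a graph of maximum degree at most $D_1$. Start with all nodes uncolored, and go through the pairs $(j,i)\in[Q]\times[t]$ in lexicographic order. Step $(j,i)$ proceeds as follows.
\begin{enumerate}
\item An uncolored node $v\in V_j$ is \emph{active} if $|h_i(A_v)|\ge\frac34m^2$. A row of the grid is \emph{good} for $v$ if at least $m/2$ of its cells lie in $h_i(A_v)$.
\item Each active node chooses one of its good rows. To do so, the active nodes solve a dense instance with $m$ colors and degree bound $D_1$.
\item For all rows $r$ in parallel, the nodes that chose $r$ solve a dense instance with $m$ colors and degree bound $D_2$. The list of $v$ consists of the columns $y$ with $(r,y)\in h_i(A_v)$.
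\item Each active node $v$ takes a color of $A_v$ that $h_i$ maps to its chosen cell, and announces this color to its neighbors.
\end{enumerate}

\subparagraph{Algorithm Analysis.}
We check the two guarantees of Theorem~\ref{thm:partial} in turn.

\begin{lemma}\label{lem:defect}
The instances in items 2 and 3 are dense instances with the stated parameters, and the computed coloring is $\big(\tau+\frac D{4k}\big)$-arbdefective.
\end{lemma}
\begin{proof}
An active node $v$ has at least $m/2$ good rows, since otherwise $h_i(A_v)$ would miss more than $\frac m2\cdot\frac m2$ cells. All active nodes lie in $V_j$, so the degree bound $D_1$ holds in item 2. The choice of rows is then $(cD_1/m)$-arbdefective, and hence $D_2$-defective by Lemma~\ref{lem:theta}. This is the degree bound in item 3. The lists in item 3 have size at least $m/2$ because each node chose a good row.

If two neighbors get the same color in the same step, they chose the same cell. The edge between them has therefore been oriented in item 3, and we keep this orientation. The number of such edges leaving a node is at most
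\[
  \frac{cD_2}{m}=\frac{2c^2\theta D_1}{m^2}\le\frac{72c^2\theta D_1}{k}=\frac D{4k}.
\]
We direct every other monochromatic edge towards the endpoint that was colored first. Since a node takes a $\tau$-available color, this adds at most $\tau$ to its outdegree.
\end{proof}

\begin{lemma}\label{lem:progress}
When the algorithm ends, every uncolored node $v$ has $|A_v|<k$.
\end{lemma}
\begin{proof}
Suppose that $v\in V_j$ stays uncolored and that its final set $L$ of $\tau$-available colors has size at least $k$. By Lemma~\ref{lem:hash}, $|h_i(L)|\ge\frac34m^2$ for some $i$. The set $A_v$ only shrinks over time, so it contained $L$ at the start of step $(j,i)$. Thus $v$ was active in that step and received a color, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:partial}]
Lemmas~\ref{lem:defect} and~\ref{lem:progress} show that the output is correct. The partition takes $O(\log^*\Delta)$ rounds. It is followed by $Qt=O(\theta^2\log(C/k))$ steps, each of which takes $2T(m)+O(1)=O(T^*(\sqrt k))$ rounds.
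\end{proof}

\section{Analysis of the Recursive Coloring Algorithm}\label{sec:analysis}

We solve dense instances in two ways, one for each term of the minimum in Theorem~\ref{thm:main}. The first way is recursive.

\begin{lemma}\label{lem:recursion}
There is an absolute constant $\alpha\ge1$ such that $T^*(x)\le\alpha\theta^2\cdot T^*(\sqrt x)$ for all $x\ge1$.
\end{lemma}
\begin{proof}
Given a dense instance with $p\le x$ colors and degree bound $D$, apply Theorem~\ref{thm:partial} with $C=p$, $k=\lceil p/4\rceil$, and $\tau=4D/p$. By \eqref{eq:available}, every node always has at least $k$ colors that are $\tau$-available, so all nodes get colored. The arbdefect is at most $4D/p+D/p\le cD/p$. As $C/k\le4$ and $k\le x$, this takes $O(\theta^2)\cdot T^*(\sqrt x)$ rounds. Adding $\log^*\Delta\le T^*(\sqrt x)$ gives the claim.
\end{proof}

The second way is direct and does not use neighborhood independence. We split the nodes into $O(\sqrt p)$ groups of small outdegree as in~\cite{BEG18}, and we color each group in $O(1)$ rounds with the procedure of~\cite{Bar16}.

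\begin{lemma}\label{lem:direct}
For all $x\ge1$, we have $T^*(x)=O(\sqrt x+\log^*\Delta)$.
\end{lemma}
\begin{proof}
Consider a dense instance on $H$ with degree bound $D$ and $p$ colors, where $c<p\le x$. Pick a prime $q$ with $\sqrt p\le q\le2\sqrt p$, and regard $[p]$ as a subset of $\F_q^2$. Lemma~\ref{lem:defective} gives a $(D/p)$-defective coloring of $H$ with at most $Kp^2<p^{5/2}\le q^5$ classes. We can thus assign to the classes distinct nonzero polynomials over $\F_q$ of degree at most $5$ with constant term $0$. Let $f_v$ be the polynomial of the class of $v$, and let $H'$ be obtained from $H$ by deleting the edges inside the classes. Then $f_v$ is nonconstant for every node $v$, and $f_u-f_v$ is nonconstant for every edge $\{u,v\}$ of $H'$. Each of these polynomials takes any given value at most $5$ times.

\emph{Forming the groups.} There is one group for each element of $\F_q$, and we spend one round on each $a\in\F_q$. In round $a$, every node $v$ that has no group yet proposes group $f_v(a)$. Its \emph{rivals} in this round are its $H'$-neighbors that propose the same group or already belong to it. If $v$ has at most $10D/q$ rivals, it joins the group and records its current set of rivals as $R_v$.

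A fixed neighbor $u$ is a rival of $v$ in at most $10$ rounds: at most $5$ in which $f_u(a)=f_v(a)$, and at most $5$ in which $f_v(a)$ is the group that $u$ has joined. So $v$ cannot have more than $10D/q$ rivals in all $q$ rounds, and every node joins a group. If two $H'$-neighbors $u$ and $v$ are in the same group and $u$ joined no later than $v$, then $u\in R_v$.

\emph{Coloring the groups.} We color the $q$ groups one after another. By \eqref{eq:available}, a node $v$ of the current group has at least $p/4$ colors that are $(4D/p)$-available. The $q$ curves $\{(a,f_v(a)+b):a\in\F_q\}$, for $b\in\F_q$, partition $\F_q^2$. Node $v$ selects one of them, $\Gamma_v$, that contains at least $p/(4q)$ of its available colors, and sends it to its neighbors. For each $u\in R_v$ in the current group, we have $|\Gamma_u\cap\Gamma_v|\le5$. By averaging, some available color on $\Gamma_v$ lies on $\Gamma_u$ for at most
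\[
  \frac{5\cdot10D/q}{p/(4q)}=\frac{200D}{p}
\]
of these nodes $u$. Node $v$ takes such a color.

It remains to orient the monochromatic edges. An edge between two groups points to the group that was colored first. An edge within a group points to the node that joined first, with ties broken by initial colors. A node $v$ then has at most $4D/p$ outgoing edges to other groups. Within its group, it has at most $D/p$ edges outside $H'$. It also has at most $200D/p$ outgoing edges of $H'$ there, because each of them leads to a node $u\in R_v$ whose curve $\Gamma_u$ contains the color of $v$. The arbdefect is thus at most $205D/p\le cD/p$. After the defective coloring, the algorithm uses $O(q)=O(\sqrt x)$ rounds.
\end{proof}

We now turn to proper colorings.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\ell:=\lfloor\log_2\Delta\rfloor$. We run phases $j=0,\dots,\ell$, and in phase $j$ we use $k:=2^{\ell-j}$. At the start of the phase, we have a proper partial coloring with colors from $[\Delta+1]$ whose uncolored nodes induce a graph $H$ of maximum degree at most $2k$. For $j=0$, the empty coloring has this property.

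Let $L_v$ consist of the colors in $[\Delta+1]$ that no neighbor of $v$ has taken. Apply Theorem~\ref{thm:partial} to $H$ with $C=\Delta+1$, $D=2k$, and $\tau=0$. The arbdefect is at most $1/2$, so the extended coloring is proper. If a node is left uncolored and has $g$ uncolored neighbors, then at least $g+1$ colors are $0$-available for it, and hence $g+1<k$. This gives the degree bound for the next phase. For $k=1$, it shows that no node is left uncolored.

In phase $j$, we have $C/k\le2^{j+1}$. Apart from the $O(\log^*n)$ rounds for the initial coloring, the number of rounds is therefore
\begin{equation}\label{eq:total}
  O(\theta^2)\cdot\sum_{j=0}^{\ell}(j+1)\cdot T^*\big(\sqrt{\Delta/2^j}\big).
\end{equation}
If $\Delta<16$, this is $O(1)$ because $\theta\le\Delta$, so assume that $\Delta\ge16$.

Starting from $\sqrt\Delta$, at most $\log\log\Delta$ square roots lead to a value of at most $2$, where $T^*$ equals $\log^*\Delta$. By Lemma~\ref{lem:recursion}, the expression \eqref{eq:total} is thus at most
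\[
  O(\theta^2\log^2\Delta)\cdot(\alpha\theta^2)^{\log\log\Delta}\cdot\log^*\Delta=(\log\Delta)^{O(\log\theta)}.
\]
By Lemma~\ref{lem:direct}, it is also at most
\[
  O(\theta^2)\cdot\Big(\Delta^{1/4}\sum_{j\ge0}(j+1)2^{-j/4}+\log^2\Delta\cdot\log^*\Delta\Big)=O(\theta^2\Delta^{1/4}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:FK}]
By Theorem~\ref{thm:main}, we only need to compare the first terms of the two minima, and only for $\Delta\ge16$. Put $\lambda:=\log\log\Delta\ge2$, $\mu:=\log\theta\ge1$, and $M:=\max\{1,\log\lambda-\log\mu\}$. Since $\log\lambda-\log\mu\le\log_2(\lambda/\mu)\le\lambda/\mu$, we have $\mu M\le\max\{\mu,\lambda\}\le\log_2(\theta\log\Delta)$. It follows that
\[
  (\log\Delta)^{\log\theta}=2^{\lambda\mu}\le(\theta\log\Delta)^{\lambda/M},
\]
and $\lambda/M$ is the fraction in the exponent of Theorem~\ref{thm:FK}.
\end{proof}

\section{Conclusions}

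Once the lists are made dense at every level, $(\Delta+1)$-coloring with small neighborhood independence needs only uniform arbdefective colorings and a square-root recursion. For constant $\theta$, and in particular for line graphs of hypergraphs of constant rank, this takes $(\log\Delta)^{O(1)}+O(\log^*n)$ rounds. The separate lower bound of~\cite{FK25} for defective $2$-edge-colorings of hypergraphs is no obstacle, because our dense instances impose no defect constraint when they have at most $c$ colors.

Each of the $\log\log\Delta$ levels of the recursion costs a factor of $O(\theta^2)$. Our bound is therefore still quasipolylogarithmic when $\theta$ is a fixed positive power of $\log\Delta$. We leave open whether $(\theta\log\Delta)^{O(1)}+O(\log^*n)$ rounds suffice.

\end{document}
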